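# The condition number of TT-SVD and the number of power iterations needed by its randomized variants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many power iterations the randomized tensor train (TT) algorithms of Che, Wei and Yan need in order to reproduce TT-SVD on a tensor of order $N$. Let $\gamma_n<1$ be the ratio of the first discarded to the last retained singular value in step $n$ of TT-SVD. First, we show that the worst-case condition number of TT-SVD is $\prod_n\sqrt{1+\gamma_n^2}/(1-\gamma_n^2)$, up to a factor $\sqrt5$. Second, for Gaussian test matrices, oversampling at least two and $\gamma_n\le1/2$, we bound the distance between the randomized and deterministic outputs for every number $q$ of power iterations. Third, for any fixed $\gamma\le1/2$ and fixed oversampling, we construct tensors with all $\gamma_n\le\gamma$ on which TT-SVD of rank two is optimal. On these tensors the randomized error is larger by a factor of at least order $\sqrt N$, with probability tending to one, if $q/\log N\to\infty$ and $q$ is at most a small multiple of $N$. In this setting, accuracy comparable to TT-SVD is guaranteed only from $q=\Theta(N)$ onwards.

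## 1 Introduction

TT-SVD [12] approximates a tensor of order $N$ by $N-1$ successive truncated singular value decompositions. Its error is at most $\sqrt{N-1}$ times the best error at the prescribed TT-rank. Che, Wei and Yan [5] replace each decomposition by a random sketch with $q$ power iterations. In their experiments one iteration gives errors close to those of TT-SVD, and the error varies little between runs [5, Section 6.4]. Their bounds cover the smallest admissible $q$. They leave general $q$ open, and identify the smallest retained singular value of the intermediate matrices as the obstacle [5, Remark 4.1].

For a matrix with a singular value gap, the power scheme converges geometrically to the truncated SVD [9, 10, 13]. One may therefore hope that, with a gap in every step, $O(\log N)$ iterations bring the randomized TT algorithms close to TT-SVD. The analyses in [4, 5, 11] do not decide this, because they compare the error with the best error or with the tails of the unfoldings.

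The question depends on how TT-SVD propagates perturbations. For one matrix, the derivative of the truncated SVD is known [7, 14], and its norm is $(1-\gamma)^{-1}$, where $\gamma$ is the gap ratio [3]. The chain rule then gives the bound $\prod_n(1-\gamma_n)^{-1}$ for TT-SVD. Sequential soft thresholding, by contrast, is nonexpansive [1]. Fahrbach and Ghadiri [6] give worst-case examples for the approximation ratio of sequential Tucker truncation, which is a different question from sensitivity. We know of no earlier determination of the worst-case condition number of TT-SVD.

Hence **the first objective** is to find this condition number, and **the second objective** is to find its consequences for the power scheme. The contributions are as follows.

1. For all gap ratios $\gamma_n<1$, we determine the worst-case condition number up to a factor $\sqrt5$ (Theorems 3.1 and 3.2). For small ratios its logarithm is about $\frac32\sum_n\gamma_n^2$. This is below the chain-rule value $\sum_n\gamma_n$, but it is still linear in $N$.
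2. For Gaussian test matrices and $\gamma_n\le1/2$, we bound the distance to the TT-SVD output for every $q$ (Theorems 4.1 and 4.2). On an explicit family, the first bound predicts the required $q$ to within $O(\log N)$ (Theorem 5.1).
3. We show that the hope above is false. For fixed oversampling and $\log N\ll q\le cN$, the randomized algorithms can lose a factor of order $\sqrt N$ on a tensor for which TT-SVD is optimal. On a related tensor, a nearly optimal run and a run with this loss both have probability bounded away from zero (Theorem 5.2).

All results assume exact arithmetic.

### 1.1 Notations and organization

Tensors are written with calligraphic letters and are identified with vectors in $\mathbb R^{I_1}\otimes\dots\otimes\mathbb R^{I_N}$. The unfolding $A_{([n])}$ has the first $n$ modes as its row index. The symbol $\|\cdot\|$ denotes the Frobenius or Euclidean norm, and $e_0,e_1,\dots$ are coordinate vectors.

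For a matrix $M$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$ and a target rank $\mu$, let $T(M)$ be its rank-$\mu$ truncated SVD, and put
$$\Delta(M)=\|M-T(M)\|,\qquad g(M)=\sigma_{\mu+1}/\sigma_\mu .$$
We also use the increasing function
$$\Lambda(g)=\frac{\sqrt{1+g^2}}{1-g^2},\qquad 0\le g<1 .$$

Section 2 describes the algorithms. Section 3 treats the condition number. Sections 4 and 5 give the upper and lower bounds for the power scheme, and Section 6 concludes.

## 2 Preliminaries

### 2.1 TT-SVD

Fix a target TT-rank $\{\mu_1,\dots,\mu_{N-1}\}$ and put $\mu_0=1$. All algorithms in this paper have the following form. Let $X_0$ be $\mathcal A$, written as one row. For $n=1,\dots,N-1$:

1. Reshape $X_{n-1}$ into $A_n\in\mathbb R^{\mu_{n-1}I_n\times I_{n+1}\cdots I_N}$.
2. Choose a matrix $Q_n$ with $\mu_n$ orthonormal columns.
3. Set $X_n=Q_n^\top A_n$.

Let $\mathcal B_n$ be the tensor represented by $Q_1,\dots,Q_n,X_n$, and let $\mathcal B_0=\mathcal A$. There is an orthonormal matrix $U$ such that $A_n=U^\top A_{([n])}$ and the $n$-th unfoldings of $\mathcal B_{n-1}$ and $\mathcal B_n$ are $UA_n$ and $UQ_nQ_n^\top A_n$. Therefore $\Delta(A_n)\le\Delta(A_{([n])})$, and
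$$\|\mathcal A-\mathcal B_{N-1}\|^2=\|\mathcal A\|^2-\|X_{N-1}\|^2=\sum_{n=1}^{N-1}\|A_n-Q_nQ_n^\top A_n\|^2. \tag{2.1}$$

TT-SVD takes the leading left singular vectors of $A_n$ as $Q_n$. Then $\mathcal B_n=\mathcal T_n(\mathcal B_{n-1})$, where $\mathcal T_n$ truncates the $n$-th unfolding to rank $\mu_n$. We denote its output by $\mathcal B$ and define
$$\gamma_n=g(A_n),\qquad \sigma_*=\min_n\sigma_{\mu_n}(A_n),\qquad \delta=\|\mathcal A-\mathcal B\|,\qquad \Pi=\prod_{n=1}^{N-1}\Lambda(\gamma_n).$$
We always assume $\sigma_*>0$ and $\gamma_n<1$. The map $\mathcal T_{N-1}\circ\dots\circ\mathcal T_1$ is then smooth near $\mathcal A$. Its *condition number* $\kappa(\mathcal A)$ is the operator norm of its derivative at $\mathcal A$.

### 2.2 The randomized algorithms

We mark the quantities of a randomized run by hats. Algorithms 2 and 3 of [5] take as $\hat Q_n$ the leading $\mu_n$ left singular vectors of
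$$(\hat A_n\hat A_n^\top)^q\hat A_n\Omega_n\qquad\text{and}\qquad(\hat A_n\hat A_n^\top)^q\Omega_n,$$
respectively. Throughout, the $\Omega_n$ are independent standard Gaussian matrices with $\mu_n+R$ columns, and $R\ge2$.

We treat both algorithms together by setting $p=2q+1$ for the first and $p=2q\ge2$ for the second. If the current matrix has thin SVD $M=U\Sigma V^\top$, the sketch is $Z=U\Sigma^pG$ with $G$ standard Gaussian. Let $\hat P$ be the projector onto the leading $\mu$ left singular vectors of $Z$, and put $F=\hat PM-T(M)$. If $\operatorname{rank}M\le\mu$, then $F=0$ almost surely. The following lemma covers the other case by the usual argument of [10, 13].

**Lemma 2.1.** *Let $\operatorname{rank}M>\mu$, let $u_i$ be the left singular vectors of $M$, and put $\pi_i=\|(I-\hat P)u_i\|^2$. There is a random variable $\omega$ with $\mathbb E\omega^2\le12\mu^2\Delta(M)^2$ such that*
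$$\|F\|^2\le2\sum_{i\le\mu}\pi_i\sigma_i^2,\qquad\sum_{i\le\mu}\pi_i\sigma_i^{2p}\le\sigma_{\mu+1}^{2p-2}\omega^2 .$$
*In particular, $\mathbb E\|F\|^2\le24\mu^2g(M)^{2p-2}\Delta(M)^2$.*

*Proof.* The decomposition $F=\hat P(M-T(M))-(I-\hat P)T(M)$ is orthogonal. The second term has squared norm $\sum_{i\le\mu}\pi_i\sigma_i^2$. Since $\hat P$ has rank $\mu$, we have $\sum_{j>\mu}\|\hat Pu_j\|^2\le\sum_{i\le\mu}\pi_i$. So the first term has squared norm at most $\sigma_{\mu+1}^2\sum_{i\le\mu}\pi_i$. This proves the first inequality.

Split $Z=U_1\Sigma_1^pG_1+U_2\Sigma_2^pG_2$ after index $\mu$. The optimality of $\hat P$ gives $\|(I-\hat P)Z\|\le\|\Sigma_2^pG_2\|$. Hence $\|(I-\hat P)U_1\Sigma_1^pG_1\|\le2\|\Sigma_2^pG_2\|$. Multiplying by $G_1^\dagger$ proves the second inequality with $\omega=2\|G_1^\dagger\|\,\|\Sigma_2G_2\|$.

Finally, $\mathbb E\|G_1^\dagger\|^2=\mu/(R-1)$ by the formula for the inverse Wishart mean (see [10]). By independence,
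$$\mathbb E\omega^2=\frac{4\mu(\mu+R)}{R-1}\Delta(M)^2\le12\mu^2\Delta(M)^2.\qquad\square$$

For a whole run, put $\mu=\max_n\mu_n$. We obtain
$$\hat{\mathcal B}_n=\mathcal T_n(\hat{\mathcal B}_{n-1})+\mathcal F_n,\qquad \mathbb E\big[\|\mathcal F_n\|^2\mid\Omega_1,\dots,\Omega_{n-1}\big]\le24\mu^2g(\hat A_n)^{2p-2}\Delta(\hat A_n)^2, \tag{2.2}$$
where $\Delta(\hat A_n)\le\Delta(A_{([n])})\le\delta$.

The next lemma shows that an error of order $g^p$ does occur.

**Lemma 2.2.** *Fix $\mu$, $R$ and $0<\gamma<1$. Let $M$ have rank $l=\mu+1$ and $g(M)=\gamma$. In the basis $u_1,\dots,u_l$, write $\hat P=I-\nu\nu^\top$ with $\nu_l\ge0$. As $p\to\infty$, we have $\nu_l\to1$ in probability, and $\gamma^{-p}\nu_i$ is bounded in probability for $i\le\mu$. Moreover, $\gamma^{-p}\nu_\mu$ converges in distribution to a variable $\xi$ with an everywhere positive density. These statements hold uniformly in $M$.*

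*Proof.* The matrix $W=(GG^\top)^{-1}$ exists almost surely, and $\nu$ is the leading eigenvector of $DWD$, where $D=(\sigma_l\Sigma^{-1})^p$. We have $D_{ll}=1$, $D_{\mu\mu}=\gamma^p$, and $D_{ii}\le\gamma^p$ for $i<\mu$.

For fixed $G$, the leading eigenvalue therefore tends to $W_{ll}$, and $\nu_l\to1$. The eigenvalue equation gives $\nu_i=D_{ii}(W_{il}/W_{ll}+o(1))$. Thus $\xi=W_{\mu l}/W_{ll}$. Up to sign, this is a least squares coefficient of the last row of $G$ with respect to the other rows. Conditionally on those rows, it is a nondegenerate Gaussian variable. $\square$

## 3 The condition number of TT-SVD

### 3.1 The upper bound

Let $P_n$ be the orthogonal projector that acts on the first $n$ modes and projects onto the column space of the $n$-th unfolding of $\mathcal B_n$. Put $P_0=I$. The part of a perturbation outside the range of $P_n$ is not amplified after step $n$. We express this through the norms
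$$\|\mathcal E\|_{n,w}^2=w\|P_n\mathcal E\|^2+\|(I-P_n)\mathcal E\|^2 .$$

**Lemma 3.1.** *Let $w\ge2$, and define $W$ by $W+3=\Lambda(\gamma_n)^2(w+3)$. For every tensor $\mathcal E$,*
$$\|D\mathcal T_n(\mathcal B_{n-1})\,\mathcal E\|_{n,w}\le\|\mathcal E\|_{n-1,W}.$$

*Proof.* Let $M$ be the $n$-th unfolding of $\mathcal B_{n-1}$. Its columns lie in the range of $P_{n-1}$. We can therefore choose a full SVD in which each left singular vector lies in that range or is orthogonal to it. Those with $\sigma_j>0$ lie in the range. Let $E$ and $Y$ represent $\mathcal E$ and its image under the derivative in these singular bases.

Differentiate the identities $T(M)^\top(M-T(M))=0$ and $(M-T(M))T(M)^\top=0$, and use that $T(M)$ has constant rank $\mu_n$. This gives the known formulas [7, 14]:

- $Y_{ij}=E_{ij}$ if $i,j\le\mu_n$.
- $Y_{ij}=0$ if $i,j>\mu_n$.
- If $i\le\mu_n<j$ and $g=\sigma_j/\sigma_i$, then $E_{ij}=Y_{ij}-gY_{ji}$ and $E_{ji}=Y_{ji}-gY_{ij}$.

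Here $g=0$ when $j>\operatorname{rank}M$.

An entry that is copied from $E$ to $Y$ does not gain weight, because $W\ge w\ge1$. For a pair with $g>0$, both entries of $E$ have weight $W$. Writing $s=Y_{ij}$ and $t=Y_{ji}$, it remains to prove
$$ws^2+t^2\le W\big[(s-gt)^2+(t-gs)^2\big].$$
Put $h=1+g^2$. Minimizing over $t$ shows that this inequality holds for all $s,t$ exactly when
$$w\le Wh-\frac{4g^2W^2}{Wh-1}=\frac W{\Lambda(g)^2}-\frac{g^2}{h}\cdot\frac{4W}{Wh-1}. \tag{3.1}$$
Since $g\le\gamma_n$, the definition of $W$ gives
$$w\le\frac{W+3}{\Lambda(g)^2}-3=\frac W{\Lambda(g)^2}-\frac{g^2}h\cdot3(3-g^2).$$
For $W\ge2$ we have $4W/(Wh-1)\le8/(1+2g^2)\le3(3-g^2)$. This proves (3.1). $\square$

**Theorem 3.1.** *For all mode sizes and target ranks, $\kappa(\mathcal A)\le\sqrt5\,\Pi$.*

*Proof.* Set $w_{N-1}=2$ and $w_{n-1}+3=\Lambda(\gamma_n)^2(w_n+3)$, so that $w_0+3=5\Pi^2$. Apply Lemma 3.1 to each step. The claim follows from $\|\cdot\|\le\|\cdot\|_{N-1,2}$ and $\|\cdot\|_{0,w_0}=\sqrt{w_0}\,\|\cdot\|$. $\square$

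By merging modes, the theorem also applies to each partial sweep $\mathcal T_n\circ\dots\circ\mathcal T_{m+1}$.

**Remark 3.1.** We have $\log\Lambda(g)\le2g^2$ for $g\le1/2$, and (2.1) gives $\sum_n\gamma_n^2\le\delta^2/\sigma_*^2$. If all $\gamma_n\le1/2$, then $\kappa(\mathcal A)\le\sqrt5\exp(2\delta^2/\sigma_*^2)$ for every $N$. In this case ill-conditioning requires the total error to be large compared with the smallest retained singular value.

### 3.2 The lower bound

**Example 3.1.** Let $\gamma_1,\dots,\gamma_{N-1}\in[0,1)$ be given. Put $a_{N-1}=e_0$, $b_{N-1}=e_1$, and
$$a_{n-1}=\frac{e_0\otimes a_n+\gamma_ne_1\otimes b_n}{\sqrt{1+\gamma_n^2}},\qquad b_{n-1}=\frac{e_0\otimes b_n+\gamma_ne_1\otimes a_n}{\sqrt{1+\gamma_n^2}} .$$
Each pair $a_n,b_n$ is orthonormal. We take $\mathcal A=a_0$ and target rank one.

Suppose that $X_{n-1}=s(\cos\varphi\,a_{n-1}+\sin\varphi\,b_{n-1})^\top$. In the basis $a_n,b_n$,
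$$A_n^\top A_n=\frac{s^2}2\begin{pmatrix}1+r_n\cos2\varphi&\sin2\varphi\\ \sin2\varphi&1-r_n\cos2\varphi\end{pmatrix},\qquad r_n=\frac{1-\gamma_n^2}{1+\gamma_n^2}.$$
Exact truncation produces a row of the same form, with parameters $s'$ and $\varphi'$, and
$$\tan2\varphi'=\frac{\tan2\varphi}{r_n},\qquad s'\ge\frac s{\sqrt{1+\gamma_n^2}},\qquad g(A_n)\le\gamma_n. \tag{3.2}$$
At $\varphi=0$ we have $\varphi'=0$, and both inequalities are equalities.

**Theorem 3.2.** *For all $\gamma_1,\dots,\gamma_{N-1}\in[0,1)$ and every $\mu\ge1$, there is a tensor with mode sizes $\mu+1$ that has these gap ratios at target rank $\{\mu,\dots,\mu\}$ and satisfies $\kappa(\mathcal A)\ge\Pi$. If $\mu\ge2$, its relative error $\delta/\|\mathcal A\|$ can be made arbitrarily small.*

*Proof.* For $\mu=1$, apply TT-SVD to $\cos\varphi\,a_0+\sin\varphi\,b_0$. Consider the part of the output whose last factor is $e_1$. It vanishes at $\varphi=0$. By (3.2), as $\varphi\to0$ its norm is
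$$(1+o(1))\,|\varphi|\prod_n\frac1{r_n\sqrt{1+\gamma_n^2}}=(1+o(1))\,|\varphi|\,\Pi .$$
The input has moved by $(1+o(1))|\varphi|$, so $\kappa(a_0)\ge\Pi$.

For $\mu\ge2$, add $K\sum_{j=2}^\mu e_j^{\otimes N}$ with $K>1$. Each $A_n$ acquires a separate block with $\mu-1$ singular values $K$. This block is retained, and the rest of the computation is unchanged. The relative error is at most $1/K$. $\square$

**Remark 3.2.** Gaps in the unfoldings of the input do not improve the bound. Consider
$$e_0\otimes(a_0+Ke_2^{\otimes N})+\sqrt K\,e_1\otimes e_3^{\otimes N}$$
at target rank $\{1,2,\dots,2\}$. Each of its unfoldings has gap ratio at most $K^{-1/2}$. The first step discards the last term, and the remaining steps are those of Theorem 3.2. So the condition number is still at least $\Pi$. In these steps $\sigma_2(A_n)\le1$, whereas $\sigma_2(A_{([n])})=\sqrt K$. Thus the singular value in [5, Remark 4.1] is not bounded below by any fixed fraction of its counterpart for the input.

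## 4 Theoretical analysis of the power scheme

### 4.1 The bound governed by the condition number

Let $\hat{\mathcal B}=\hat{\mathcal B}_{N-1}$ be the randomized output.

**Theorem 4.1.** *Let $0<\gamma\le1/2$, and suppose that all $\gamma_n\le\gamma$. For every $p\ge1$ and $0<t\le\gamma\sigma_*/(4(N+p))$,*
$$\mathbb P\big(\|\hat{\mathcal B}-\mathcal B\|>t\big)\le1440\,\mu^2N^3\Big(\frac{\gamma^{p-1}\,\Pi\,\delta}{t}\Big)^2 .$$

*Proof.* Put $\eta=\gamma/(2(N+p))$. If $\|\mathcal C-\mathcal B_{n-1}\|\le t$, then by Weyl's inequality the $n$-th unfolding of $\mathcal C$ has gap ratio at most
$$\frac{\gamma_n+\eta/2}{1-\eta/2}<\gamma_n+\eta. \tag{4.1}$$
We have $(\log\Lambda)'\le5/2$ on $[0,7/12]$, and $(N-1)\eta\le1/4$. Hence $\prod_n\Lambda(\gamma_n+\eta)\le2\Pi$. By Theorem 3.1, a partial sweep with gap ratios below $\gamma_n+\eta$ has derivative of norm at most $L=2\sqrt5\,\Pi$.

We claim that if $\|\mathcal F_j\|\le t/(NL)$ for all $j\le m$, then
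$$\|\mathcal T_n\circ\dots\circ\mathcal T_{m+1}(\hat{\mathcal B}_m)-\mathcal B_n\|\le mt/N\qquad(m\le n\le N-1). \tag{4.2}$$
For $n=m$ the composition is the identity. The claim is trivial for $m=0$. For the induction step, consider
$$\mathcal C_n(s)=\mathcal T_n\circ\dots\circ\mathcal T_{m+1}\big(\mathcal T_m(\hat{\mathcal B}_{m-1})+s\mathcal F_m\big),\qquad0\le s\le1 .$$
By induction, $\mathcal C_n(0)$ is within $(m-1)t/N$ of $\mathcal B_n$. While the gap ratios along these paths stay below $\gamma_n+\eta$, each path has speed at most $t/N$. It therefore stays within $mt/N\le t$ of $\mathcal B_n$. By (4.1) and continuity, no gap ratio can reach $\gamma_n+\eta$. This proves (4.2).

Under the hypothesis of the claim for $m-1$, (4.1) gives $g(\hat A_m)\le\gamma+\eta$. Hence $g(\hat A_m)^{2p-2}\le3\gamma^{2p-2}$. By (2.2) and Markov's inequality, the conditional probability that $\|\mathcal F_m\|>t/(NL)$ is at most $72\mu^2\gamma^{2p-2}\delta^2N^2L^2/t^2$. Summing over $m$ completes the proof. $\square$

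### 4.2 A bound that does not involve $\sigma_*$

At the price of a worse rate, no lower bound on the retained singular values is needed.

**Theorem 4.2.** *If all $\gamma_n\le1/2$, then for every $p\ge1$,*
$$\big(\mathbb E\|\hat{\mathcal B}-\mathcal B\|^2\big)^{1/2}\le(13\sqrt\mu)^N(3/4)^p\,\delta .$$

*Proof.* Put $d_n=\|\hat{\mathcal B}_n-\mathcal B_n\|$. Let $M$ and $M'$ be the $n$-th unfoldings of $\mathcal B_{n-1}$ and $\hat{\mathcal B}_{n-1}$, with singular values $\sigma_i$ and $\sigma_i'$. Write $S=M-T(M)$ and $Y=T(M')-T(M)$.

Since $\gamma_n\le1/2$, the matrix $T(M)$ is also a best rank-$\mu_n$ approximation of $T(M)+2S$. Comparing it with $T(M')$ gives $4\langle S,Y\rangle\le\|Y\|^2$. The optimality of $T(M')$ gives
$$\|Y\|^2\le2\langle M'-T(M),Y\rangle\le2d_{n-1}\|Y\|+\tfrac12\|Y\|^2.$$
Hence $\|Y\|\le4d_{n-1}$.

Now apply Lemma 2.1 to $M'$, and denote its random variable by $\omega_n$. The indices $i\le\mu_n$ with $\sigma_i'\ge\frac43\sigma'_{\mu_n+1}$ contribute at most $(3/4)^{2p-2}\omega_n^2$ to $\sum_i\pi_i\sigma_i'^2$. For any other index, Weyl's inequality gives
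$$\sigma_{\mu_n}-d_{n-1}\le\sigma_i'<\tfrac43\big(\tfrac12\sigma_{\mu_n}+d_{n-1}\big).$$
This implies $\sigma_{\mu_n}<7d_{n-1}$, and then $\sigma_i'<6d_{n-1}$. Consequently,
$$d_n\le4d_{n-1}+\|\mathcal F_n\|\le13\sqrt\mu\,d_{n-1}+\sqrt2\,(3/4)^{p-1}\omega_n .$$
Since $d_0=0$ and $\mathbb E\omega_n^2\le12\mu^2\delta^2$, the result follows from Minkowski's inequality and a geometric sum. $\square$

## 5 Lower bounds for the power scheme

In this section $R\ge2$ is fixed, $N\to\infty$, and $p=p_N$ satisfies $p/\log N\to\infty$. By (2.2) and Markov's inequality, for $\mu\le2$ the event
$$\|\mathcal F_n\|\le N\,g(\hat A_n)^{p-1}\Delta(\hat A_n)\quad\text{for all }n \tag{5.1}$$
has probability $1-O(1/N)$. Padding a tensor with zeros does not affect the distribution of the output, so the examples also apply to larger mode sizes.

### 5.1 The case of rank one

**Theorem 5.1.** *Fix $0<\beta<\gamma\le1/2$, and take Example 3.1 with $\gamma_1=\gamma$ and $\gamma_n=\beta$ for $n\ge2$. Let $p/\log N\to\infty$ and $p=O(N)$. With probability tending to one:*

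*(a) if $\gamma^p\,\Pi\,\delta/\sigma_*\le N^{-3}$, then $\|\hat{\mathcal B}-\mathcal B\|\le\|\mathcal B\|/N$;*

*(b) if $\gamma^p\,\Pi\,\delta/\sigma_*\ge N^{2}$, then $\|\hat{\mathcal B}-\mathcal B\|\ge\|\mathcal B\|/2$.*

*Proof.* In this example $\sigma_*=\|\mathcal B\|$, $\delta\le1$ and $\Pi/\sigma_*=\prod_nr_n^{-1}$. Part (a) is Theorem 4.1 with the largest admissible $t$.

For (b), let $\varphi_n$ be the angle of $\hat X_n$ in the basis $a_n,b_n$. Let $\psi_n\in[0,\pi/4]$ be its distance to the nearest multiple of $\pi/2$. By Lemma 2.2, $\psi_1\ge\gamma^p/N$ with probability tending to one.

For $n\ge2$, exact truncation multiplies $\tan2\psi_{n-1}$ by $1/r_n$, by (3.2). On the event (5.1), randomization changes the resulting angle by $O(N\beta^p)=o(\psi_1/N)$. So the total decrease of $\psi_n$ over the run is $o(\psi_1)$. Moreover, while $\psi_{n-1}\le\pi/5$,
$$\tan2\psi_n=(1+o(1/N))\,r_n^{-1}\tan2\psi_{n-1}.$$
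The hypothesis gives $\psi_1\prod_{n\ge2}r_n^{-1}\to\infty$. Hence $\psi_n$ exceeds $\pi/5$ at some step, and $\psi_{N-1}\ge\pi/6$. The last factors of $\hat{\mathcal B}$ and $\mathcal B$ thus make an angle of at least $\pi/6$, which proves (b). $\square$

### 5.2 The case of rank two

Theorem 5.1 shows that the output can change. We now show that it can become much worse. The construction makes TT-SVD of rank two simulate the rank-one incremental SVD [2] of a stream of vectors $w_n\in\mathbb R^2$. Its last phase uses a known weakness of that method: a dominant direction is missed if it arrives in small pieces [8].

**Example 5.1.** Let $0<\beta<\gamma\le1/2$, let $3\le m\le N-4$, and put $k=\lfloor(N-m-2)/2\rfloor$. Define $w_n=(w_{n1},w_{n2})^\top$ by the following table.

| $n$ | $1$ | $2$ | $3,\dots,m$ | $m+1$ | $m+2,\dots,m+k+1$ | $m+k+2,\dots,N-1$ |
|---|---|---|---|---|---|---|
| $w_n^\top$ | $(1,0)$ | $(0,\gamma)$ | $(0,\beta)$ | $(0,0)$ | $(0,\beta)$ | $(\beta\sqrt k/2,\,0)$ |

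The last range contains at least $k$ indices. Put $a_{N-1}=e_1$, $b_{N-1}=e_2$, $z_{N-1}=N^2e_0$, and
$$a_{n-1}=e_1\otimes a_n,\qquad b_{n-1}=\begin{cases}e_1\otimes b_n,&n\le m,\\ e_2\otimes b_n,&n>m,\end{cases}$$
$$z_{n-1}=e_0\otimes z_n+e_3\otimes(w_{n1}a_n+w_{n2}b_n).$$
The vectors $z_n,a_n,b_n$ are mutually orthogonal, and $a_n,b_n$ are unit vectors. The tensor $\mathcal A=z_0$ has mode sizes $4$ and TT-ranks at most $3$. The target rank is $\{2,\dots,2\}$.

Define
$$\theta(\gamma)=\frac{\log\big(1/(1-\gamma^2)\big)}{\log(1/\gamma)} .$$

**Theorem 5.2.** *Fix $0<\gamma\le1/2$, $R\ge2$ and $0<\epsilon<1$. Suppose that*
$$p/\log N\to\infty,\qquad p\le(1-\epsilon)\,\theta(\gamma)N .$$
*There are $\beta$ and $c>0$, depending only on $\gamma,R,\epsilon$, and two choices of $m$ in Example 5.1 with the following properties for large $N$. For both choices, all $\gamma_n\le\gamma$, $\sigma_*=1$, $\delta\le\sqrt N$, and TT-SVD returns a best approximation of TT-rank $\{2,\dots,2\}$.*

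*(a) For the first choice, which does not depend on $p$,*
$$\mathbb P\big(\|\mathcal A-\hat{\mathcal B}\|\ge c\sqrt N\,\delta\big)\to1 .$$

*(b) For the second choice, each of the events*
$$\|\mathcal A-\hat{\mathcal B}\|\le(1+\epsilon)\delta\qquad\text{and}\qquad\|\mathcal A-\hat{\mathcal B}\|\ge c\sqrt N\,\delta$$
*has probability at least $c$.*

*Proof.* Choose $\beta\in(\gamma^2,\gamma)$ so close to $\gamma$ that $\lambda=1/(1-\beta^2)$ satisfies
$$(1-\epsilon/2)\log\lambda>(1-\epsilon)\log\frac1{1-\gamma^2}. \tag{5.2}$$
Both choices will have $m\le(1-\epsilon/2)N$, so $k\ge\epsilon N/5$ for large $N$. Note that $p\le N$ and $\sum_n\|w_n\|^2\le N^2$. We write $O^*(y)$ for a quantity of norm at most $N^Cy$, with $C$ independent of $N$ and $n$.

*Step 1: reduction to $2\times2$ matrices.* In any run, exact or randomized, the retained matrix has the form $X_n=c_nz_n^\top+Y_n[a_n,b_n]^\top$. Put $\tau_n=\|c_n\|^2$ and $H_n=Y_n^\top Y_n$, starting from $\tau_0=1$ and $H_0=0$.

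After reshaping, the terms with different values of the $n$-th index occupy different rows. So in the basis $z_n/\|z_n\|,a_n,b_n$, the Gram matrix in step $n$ is
$$\big(\tau_{n-1}\|z_n\|^2\big)\oplus S_n,\qquad S_n=\tau_{n-1}w_nw_n^\top+\begin{cases}H_{n-1},&n\le m,\\ \operatorname{diag}(H_{n-1}),&n>m.\end{cases} \tag{5.3}$$
While $\tau_{n-1}\ge1/2$, the first block dominates. Exact truncation then keeps $\tau_n=\tau_{n-1}$ and sets $H_n=T^{(1)}(S_n)$, the rank-one truncation of $S_n$. A randomized step changes these values by $O^*(\|\mathcal F_n\|)$.

*Step 2: the exact run.* By induction, $\tau_n=1$ and $H_n=\operatorname{diag}(\sum_{j\le n}w_{j1}^2,0)$. Hence
$$\gamma_n=w_{n2}\le\gamma,\qquad\sigma_*=1,\qquad\beta^2k\le\delta^2=\sum_nw_{n2}^2\le\gamma^2N .$$
The nonzero squared singular values of the last unfolding of $\mathcal A$ are $N^4$, $\sum_nw_{n1}^2\ge\beta^2k^2/4$, and $\delta^2$. For large $N$ the smallest is $\delta^2$. By the Eckart–Young theorem, no tensor of TT-rank $\{2,\dots,2\}$ has error below $\delta$.

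*Step 3: the first random error.* The first randomized step is exact almost surely. In the second, the singular values are $\|z_2\|$, $1$ and $\gamma$. With $\nu$ as in Lemma 2.2,
$$\tau_2=1-\nu_1^2,\qquad H_2=\begin{pmatrix}1-\nu_2^2&-\gamma\nu_2\nu_3\\-\gamma\nu_2\nu_3&\gamma^2(\nu_1^2+\nu_2^2)\end{pmatrix}.$$
Put $t=-\gamma\nu_2\nu_3$ and $x_2=(1,t)^\top$. By that lemma, $\gamma^{-p-1}|t|$ converges in distribution to $|\xi|$. Since $\gamma^2<\beta$, with probability tending to one,
$$\gamma^p/N\le|t|\le N\gamma^p,\qquad\tau_2=1+O^*(\beta^p),\qquad H_2=x_2x_2^\top+O^*(\beta^p). \tag{5.4}$$
From now on assume (5.1) and (5.4). Because $\beta<\gamma$ and $p/\log N\to\infty$, every term $O^*(\beta^p)$ is $o(|t|/N)$.

*Step 4: amplification in steps $3,\dots,m$.* For $\|x\|>\beta$, define $x'=\Psi(x)$ up to sign by
$$x'x'^\top=T^{(1)}\big(xx^\top+\operatorname{diag}(0,\beta^2)\big).$$
Then $\|x'\|\ge\|x\|$, and the modulus of the first coordinate does not increase. Let $\varphi,\varphi'\in[0,\pi/2]$ be the angles of $x,x'$ with the first axis. The eigenvalue equation gives
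$$\tan\varphi'=\frac{\tan\varphi}{1-\beta^2/\|x'\|^2}. \tag{5.5}$$

For $3\le n\le m$, define $x_n$ by $x_nx_n^\top=T^{(1)}(S_n)$. We claim that, with suitable signs,
$$g(\hat A_n)\le\beta(1+1/N),\qquad x_n=\Psi(x_{n-1})+O^*(\beta^p). \tag{5.6}$$
Suppose this holds for the steps $3\le j<n$. By (5.1), these steps have $\mathcal F_j=O^*(\beta^p)$. Summing their errors gives $\tau_{n-1}=1+O^*(\beta^p)$ and $\|x_{n-1}\|\ge1-O^*(\beta^p)$. Also,
$$S_n=x_{n-1}x_{n-1}^\top+\operatorname{diag}(0,\beta^2)+O^*(\beta^p).$$
The constants here do not depend on $n$. The larger eigenvalue of $S_n$ is at least $1-O^*(\beta^p)$, and the smaller is at most $\beta^2+O^*(\beta^p)$. This proves the first part of (5.6). Since the eigenvalue gap exceeds $1/2$, the standard eigenvector perturbation bound proves the second.

Let $\varphi_n$ be the angle of $x_n$ and $t_n=\tan\varphi_n$, so that $t_2=|t|$. By (5.5) and (5.6), the total decrease of $\varphi_n$ is $o(|t|)$. The first coordinate of $x_n$ has modulus at most $1+O^*(\beta^p)$. Therefore, whenever $t_{n-1}\le3$,
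$$\frac{t_n}{t_{n-1}}=\frac{1+o(1/N)}{1-\beta^2/\|x_n\|^2},\qquad1-o(1/N)\le\|x_n\|^2\le1+t_n^2+o(1/N). \tag{5.7}$$
Put $\Theta=|t|\lambda^{m-2}$. We show that, for a constant $\Theta_0$ depending only on $\beta$,
$$\Theta\le\tfrac14\ \Longrightarrow\ t_m\le\tfrac12,\qquad\qquad\Theta\ge\Theta_0\ \Longrightarrow\ t_m\ge2. \tag{5.8}$$

The first implication follows by induction, because each ratio in (5.7) is at most $\lambda(1+o(1/N))$.

For the second, suppose that $t_m<2$. Then all $t_n\le3$, so each ratio in (5.7) is at least $1+\beta^2/11$. Hence $\sum_nt_n^2$ is bounded by a constant depending only on $\beta$. Furthermore,
$$\frac1{1-\beta^2/(1+t_n^2)}=\lambda\,\frac{1+t_n^2}{1+\lambda t_n^2}\ge\lambda\exp(-\lambda t_n^2).$$
Multiplying the ratios gives $t_m\ge c_\beta\Theta$ with $c_\beta>0$. Thus $\Theta_0=2/c_\beta$ proves (5.8).

*Step 5: the remaining steps.* For $n>m$, the matrix $S_n$ is diagonal, and $T^{(1)}$ keeps its larger entry. In both cases of (5.8), step $m+1$ has gap ratio at most $1/2+o(1)$, and it keeps an entry of size at least $4/5-o(1)$.

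In both cases below, induction shows that all later gap ratios are at most $3/5$. So the accumulated effect of the $\mathcal F_n$ on $H_n$ and $N^4\tau_n$ is $O^*((3/5)^p)=o(1)$.

Suppose that $t_m\le1/2$. Then the first entry is kept. The next $k$ vectors $(0,\beta)$ are discarded, with gap ratio at most $\beta\sqrt{5/4}+o(1)<3/5$. The final vectors are absorbed into the first entry, with gap ratio $o(1)$. Hence $\operatorname{tr}H_{N-1}\ge\sum_nw_{n1}^2-1/5-o(1)$. By (2.1),
$$\|\mathcal A-\hat{\mathcal B}\|^2\le\delta^2+\tfrac15+o(1)=(1+o(1))\,\delta^2. \tag{5.9}$$

Suppose that $t_m\ge2$. Then the second entry is kept. It absorbs the next $k$ vectors, with gap ratio $o(1)$, and then exceeds $\beta^2k$. Each final vector has squared norm $\beta^2k/4$, so it is discarded, with gap ratio at most $1/2+o(1)$. There are at least $k$ such vectors. By (2.1),
$$\|\mathcal A-\hat{\mathcal B}\|^2\ge\frac{\beta^2k^2}{5}\ge\frac{\beta^2\epsilon^2}{125\,\gamma^2}\,N\delta^2. \tag{5.10}$$

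*Step 6: the two choices of $m$.* For (a), take $m=\lfloor(1-\epsilon/2)N\rfloor$. The hypothesis on $p$ says that $\gamma^p\ge(1-\gamma^2)^{(1-\epsilon)N}$. By (5.2) and (5.4), $\Theta\to\infty$, so (5.10) holds.

For (b), take the least $m$ with $\gamma^{p+1}\lambda^{m-2}\ge1$. By (5.2), $m\le(1-\epsilon/2)N$ for large $N$. Now $\Theta$ is $\gamma^{-p-1}|t|$ times a factor in $[1,4/3]$. Therefore
$$\mathbb P(\Theta\le\tfrac14)\ge\mathbb P(|\xi|<\tfrac18)-o(1),\qquad\mathbb P(\Theta\ge\Theta_0)\ge\mathbb P(|\xi|>\Theta_0)-o(1).$$
Both probabilities on the right are positive. Equations (5.8)–(5.10) complete the proof. $\square$

**Remark 5.1.** The random error in Step 3 arises because the algorithms of [5] truncate the sketch itself. Its amplification does not need randomness. In the tensor of part (a), replace $w_1$ by $(1,\Theta_0\lambda^{2-m})^\top$. This perturbation is exponentially small in $N$. Steps 4 and 5, with all $\mathcal F_n=0$, show that it raises the error of exact TT-SVD from the optimal value $\delta$ to at least $c\sqrt N\,\delta$.

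### 5.3 Comparison of the upper and lower bounds

Fix $0<\gamma\le1/2$, $R\ge2$ and target rank two. Let $p_0(N)$ be the least integer such that
$$\mathbb P\big(\|\mathcal A-\hat{\mathcal B}\|\le2\delta\big)\ge\tfrac12$$
for all $p\ge p_0(N)$ and all tensors of order $N$ whose gap ratios are at most $\gamma$. Theorems 4.2 and 5.2 give
$$p_0(N)=\Theta(N).$$

Now restrict the class to tensors with $\delta/\sigma_*\le N$, which includes those of Theorem 5.2. Apply Theorem 4.1 with $t=\gamma\min\{\delta,\sigma_*\}/(4(N+p))$, the case $\delta=0$ being trivial. For this class,
$$\theta(\gamma)\le\liminf_{N\to\infty}\frac{p_0(N)}N\le\limsup_{N\to\infty}\frac{p_0(N)}N\le\frac{\log\Lambda(\gamma)}{\log(1/\gamma)}\le\frac32\,\theta(\gamma).$$
The last inequality uses $1+\gamma^2\le1/(1-\gamma^2)$. We do not determine the exact constant for this class.

## 6 Conclusions

The worst-case condition number of TT-SVD is $\prod_n\Lambda(\gamma_n)$, up to a factor $\sqrt5$. It is therefore exponential in the order for every fixed positive gap ratio.

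This limits any extension of the analysis in [5] to general $q$. Suppose that a bound $\|\mathcal A-\hat{\mathcal B}\|\le(1+K_N\gamma^{2q})\,\delta$ holds with probability at least $1/2$ for all $q$ and all tensors with gap ratios at most $\gamma\le1/2$. Then $K_N$ must be exponential in $N$, already at target rank two with fixed oversampling. Theorem 5.2(b) also shows that the small run-to-run variation observed in [5] is not a consequence of such gaps.

Our lower bounds concern Gaussian test matrices and $q/\log N\to\infty$. They do not describe the worst-case loss for a fixed small $q$ or for structured test matrices.
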